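# The Price of Synchrony under Load: Sharp Bounds on Resistive Losses due to Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamieh and Gayme showed that resynchronizing $N$ identical generators costs $\frac{\alpha}{2\beta}(N-1)$ in resistive losses on every topology, where $\alpha$ is the common resistance-to-reactance ratio and $\beta$ is the damping. We determine how far this law extends to operating points that carry power, with line angles at most $\gamma<\pi/2$. We assume unit voltages and small disturbances and, as they do, first neglect conductances in the dynamics. The largest and smallest prices over all networks are then $\pm\frac{\alpha}{2\beta}\big(C_\gamma N^2+O(N^{3/2})\big)$, with an explicit constant $C_\gamma\sim\gamma^4/96$. The price can therefore be quadratic in the network size, and it can be negative. We also find its worst-case order for every bound on the number of loops and on the spread of the susceptances. For identical lines this order is $N^{4/3}$. When the conductances are kept in the dynamics, prices of order $\pm\frac N\beta\min\{1,\alpha N\}$ occur for small $\alpha$ and large $N$, and this order is optimal at zero inertia.

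## I. Introduction

A grid with highly distributed generation must keep many machines in step while they are continually disturbed. The power flows that restore synchrony pass through resistive lines, so it is natural to ask how the resulting losses scale with the size of the grid. Bamieh and Gayme [1] called these losses the price of synchrony. They expressed it as an $H^2$ norm and found it to be proportional to $N-1$ and independent of the topology.

This calculation has since been extended in several directions. For unequal resistance-to-reactance ratios, the price lies between two topology-independent multiples of $N-1$ [2], [3]. Related measures have been expressed through effective resistances [4] and evaluated for faults on loaded lines [5]. Angle variances at a loaded operating point are given in [6]. These works all evaluate a nonnegative quadratic form along a linearized trajectory.

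A loaded network requires more. Its loss has a nonzero gradient at the operating point, and a zero-mean disturbance of size $\epsilon$ shifts the mean angles by an amount of order $\epsilon^2$. The product of these two quantities has the same order as the $H^2$ term, however small the disturbance. To our knowledge, the possible size of this contribution has not been determined.

We consider identical generators, unit voltages, a common ratio $\alpha=r/x$ and line angles at most $\gamma$, in the limit of small disturbances. With conductances neglected in the dynamics, we obtain three results.

- Equation (9) is an exact formula for the price.
- Our main result, equation (22), gives the largest and smallest price over all $N$-node networks, with the sharp leading constant. Both are quadratic in $N$, and they have opposite signs. They are approached by two operating points of one network that have the *same linearization and the same static losses*.
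- Equation (23) gives the worst-case order when the number of loops and the spread of the susceptances are limited. It identifies exactly which of these limits preserve linear scaling.

Equation (24) shows that large prices of both signs persist when the conductances are restored.

The mechanism is simple. A fluctuating generator slightly lowers the mean power transferred through it, and the shortfall takes other routes. In a meshed network, order $N$ generators can divert their shortfalls onto one route with order $N$ lines. The diverted power raises or lowers the losses there, depending on the directions of the existing flows.

Some of the ingredients are known. The mean shift is the analogue of thermal expansion in an anharmonic solid [7]. Static loss sensitivities are computed with the loaded Laplacian in [8], and they are related to the left null vector of the lossy Jacobian in [9]. Our upper bounds concern the transfer current matrix, whose entrywise absolute value is studied in [10]. The norm needed here is different, because it weights each line by its leverage.

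Section II sets up the model. Section III computes the price and proves the upper bounds. Section IV constructs networks that match them, and Section V concludes. Two longer arguments are in the Appendix.

## II. Problem Formulation

Consider a connected simple graph with $N\ge2$ nodes and $m$ lines. Line $e$ has susceptance $b_e>0$ and conductance $\alpha b_e$, where $\alpha>0$. Each node has inertia $M>0$, damping $\beta>0$, voltage $V_i=e^{\mathbf j\theta_i}$ and a constant net injection $P_i$. With conductances neglected in the power flow, the swing equations are

$$M\ddot\theta+\beta\dot\theta=P-F(\theta),\qquad F_i(\theta)=\sum_{j\sim i}b_{ij}\sin(\theta_i-\theta_j).\tag{1}$$

Orient the lines, and define the incidence matrix $D$ by $(Dx)_e=x_i-x_j$ for $e=(i,j)$. The resistive loss is that of [1], before its small-angle approximation:

$$\mathbf P_{loss}(\theta)=\sum_{e=(i,j)}\alpha b_e|V_i-V_j|^2=2\alpha\sum_e b_e\big(1-\cos(D\theta)_e\big).\tag{2}$$

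Fix $\gamma\in(0,\pi/2)$. An *operating point* is a vector $\theta^*\in\mathbb R^N$ whose line angles $\delta=D\theta^*$ satisfy $|\delta_e|\le\gamma$, together with the injections $P=F(\theta^*)$. Suprema and infima over networks range over graphs, susceptances and operating points.

We disturb the network by a random impulse, so that $\theta(0)=\theta^*$ and $M\dot\theta(0)=\epsilon\xi$. Here $\xi$ is bounded, with zero mean and identity covariance. The *price of synchrony* is

$$J=\lim_{\epsilon\to0}\frac1{\epsilon^2}\,E\int_0^\infty\big[\mathbf P_{loss}(\theta(t))-\mathbf P_{loss}(\theta^*)\big]\,dt.\tag{3}$$

Products of vectors indexed by lines are taken entrywise. We write

$$c_e=b_e\cos\delta_e,\qquad s_e=\tan\delta_e,\qquad \bar s=\tan\gamma,\qquad L=D^T\operatorname{diag}(c)D.$$

Regard $c$ as the conductances of an auxiliary resistor network. The effective resistance across $e$ is $R_e=(DL^\dagger D^T)_{ee}$, and the *leverage* of $e$ is $\tau_e=c_eR_e$. The transfer current matrix

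$$\Pi=DL^\dagger D^T\operatorname{diag}(c)$$

is the orthogonal projection onto the range of $D$ for the inner product weighted by $c$. Thus $\Pi f$ is the unique vector $Dh$ for which $c(f-Dh)$ is a *circulation*, meaning that it lies in the kernel of $D^T$. The diagonal entries of $\Pi$ are the leverages, which gives Foster's identity:

$$0<\tau_e\le1,\qquad\sum_e\tau_e=N-1.\tag{4}$$

We use two further standard facts [11], [12]. Effective resistance satisfies the triangle inequality, and it does not increase when nodes are merged.

*Remark 1.* The price is an increment over the static loss. A negative price means that disturbances lower the expected loss. The loss (2) itself is never negative.

*Remark 2.* The limit in (3) is taken for a fixed network. We do not claim that it is uniform in $N$.

## III. System Performance

### Price Calculation

Put $x=\theta-\theta^*$ and $y=Dx$. Since $P=D^T(cs)$, Taylor expansion gives

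$$F(\theta)-P=Lx-\tfrac12D^T(c\,s\,y^2)+O(|y|^3),\tag{5}$$

$$\mathbf P_{loss}(\theta)-\mathbf P_{loss}(\theta^*)=2\alpha P^Tx+\alpha\sum_ec_ey_e^2+O(|y|^3).\tag{6}$$

The linearization of (1) is exponentially stable modulo uniform rotation. For small $\epsilon$, therefore, $y$ and $\dot x$ are $O(\epsilon)$ and decay exponentially, and $x(\infty)$ is a multiple of $\mathbf 1$. Moreover $y=\epsilon\hat y+O(\epsilon^2)$, where $\hat y$ is the linear response to $\xi$ and the error also decays exponentially.

The eigenmodes of $L$ are excited by uncorrelated impulses. A mode with eigenvalue $\lambda>0$ has squared $H^2$ norm $1/(2\beta\lambda)$. As in [1] and [6], it follows that

$$E\int_0^\infty\hat y_e^2\,dt=\frac{R_e}{2\beta}.\tag{7}$$

To evaluate the linear term of (6), integrate (1) over time:

$$\int_0^\infty\big(F(\theta)-P\big)\,dt=\epsilon\xi-\beta x(\infty).\tag{8}$$

Let $u=L^\dagger P$, so that $u^T\mathbf 1=0$, $Lu=P$ and $Du=\Pi s$. Multiplying (8) by $u^T$ and using (5) yields

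$$\int_0^\infty P^Tx\,dt=\epsilon u^T\xi+\frac12\sum_ec_es_e(\Pi s)_e\int_0^\infty y_e^2\,dt+O(\epsilon^3).$$

Substitute this into the time integral of (6), take expectations, and use (7) and (4). We conclude that, for every network and operating point,

$$\boxed{\,J=\frac\alpha{2\beta}\,(N-1+\Gamma),\qquad\Gamma=\sum_e\tau_e\,s_e\,(\Pi s)_e.\,}\tag{9}$$

An unloaded network has $\Gamma=0$, which recovers the value derived in [1]. (The final boxed formula there omits the factor $1/2$ present in its derivation.) On a tree, $\Pi$ is the identity and $J=\frac\alpha{2\beta}\sum_e\sec^2\delta_e$.

### Interpretations of the Price

The three scenarios considered in [1] still lead to the same number.

(a) *Persistent noise.* Start at rest at $\theta^*$ and force (1) with $\epsilon$ times unit white noise. On finite time intervals, $x=\epsilon x^{(1)}+\epsilon^2x^{(2)}+O(\epsilon^3)$ in every moment. The term $x^{(1)}$ has mean zero, and $E(Dx^{(1)})_e^2\to R_e/(2\beta)$ as $t\to\infty$. By (5), $L\,Ex^{(2)}\to D^T(\tau s)/(4\beta)$. By (6), the expected excess loss divided by $\epsilon^2$ tends to $J$ when first $\epsilon\to0$ and then $t\to\infty$.

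(b) *Random initial velocities.* This is definition (3).

(c) *Impulses at single generators.* Let $\xi$ be uniform on the $2N$ signed coordinate vectors, scaled by $\sqrt N$. Then $J$ is the sum over generators of the excess loss per squared impulse, averaged over the two signs.

### Bounds over All Topologies

We first separate the linear part of the tangent. Let $\phi(x)=\tan x-\sigma x$, which is odd and is convex on $[0,\gamma]$. By the intermediate value theorem, we can choose $\sigma\in(1,\bar s/\gamma)$ so that

$$\phi(\gamma)=-\min_{[0,\gamma]}\phi=:\mu>0.$$

Let $\eta\in(0,\gamma)$ be the minimizer. Then $|\phi|\le\mu$ on $[-\gamma,\gamma]$, and $\phi(\gamma)=\phi(-\eta)=\mu$. The number $\mu=\mu(\gamma)$ is the error of the best uniform linear approximation of the tangent on $[-\gamma,\gamma]$. From $\tan x=x+x^3/3+O(x^5)$ we get $\mu\sim\gamma^3/12$ as $\gamma\to0$.

Write $s=\sigma\delta+\mu f$, so that $|f_e|\le1$. Since $\Pi\delta=\delta$ and $0\le\sigma\delta_es_e\le\bar s^2$,

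$$-\mu\bar sS\le\Gamma\le\bar s^2(N-1)+\mu\bar sS,\qquad S:=\sum_e\tau_ez_e,\quad z_e:=|(\Pi f)_e|.\tag{10}$$

It remains to bound $S$. Let $\Pi f=Dh$ and $a=f-Dh$, and put $\ell=\max h-\min h$.

For $\min h<\lambda<\max h$, let $\mathcal C_\lambda$ be the set of lines with exactly one end in $\{h>\lambda\}$. Line $e$ belongs to $\mathcal C_\lambda$ for an interval of levels of length $z_e$. The circulation $ca$ has zero net flow across each cut, and $|f_e|\le1$, so

$$\sum_{e\in\mathcal C_\lambda}c_ez_e\le\sum_{e\in\mathcal C_\lambda}c_e=:c(\mathcal C_\lambda).\tag{11}$$

Merging each side of the cut into one node shows that $\tau_e\ge c_e/c(\mathcal C_\lambda)$ for $e\in\mathcal C_\lambda$. Also $z^{-1}1_{\{z\le2\}}\ge2-z$ for all $z>0$. Hence

$$\sum_{z_e\le2}\tau_e\ \ge\ \int\sum_{e\in\mathcal C_\lambda}\frac{c_e}{c(\mathcal C_\lambda)}\frac{1_{\{z_e\le2\}}}{z_e}\,d\lambda\ \ge\ \int\sum_{e\in\mathcal C_\lambda}\frac{c_e(2-z_e)}{c(\mathcal C_\lambda)}\,d\lambda\ \ge\ \ell.\tag{12}$$

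In words, building a potential of range $\ell$ uses up $\ell$ of the $N-1$ available units of leverage. In particular $\ell\le N-1$ and $|a_e|\le N$. Both $S$ and $A:=\sum_e\tau_e|a_e|$ are therefore at most $N^2$.

The second estimate says that the remaining lines span, on average, at most about half of this range:

$$\sum_e\tau_ea_e^2\le\frac\ell2A+2N^{5/2}.\tag{13}$$

It is proved in the Appendix.

Lines with $z_e\le2$ have $|a_e|\le3$. By (12), the other lines have total leverage at most $N-\ell$. The Cauchy–Schwarz inequality and (13) give

$$A\le3N+\sqrt{(N-\ell)\big(\tfrac\ell2A+2N^{5/2}\big)}\le3N+\sqrt{\tfrac18N^2A+2N^{7/2}}.$$

Suppose that $A\ge N^2/8$. Then $2N^{7/2}\le16N^{3/2}A$, so the last square root is at most $\frac12\big(A+N^2/8+16N^{3/2}\big)$. In all cases, then, $A\le N^2/8+16N^{3/2}+6N$. Since $S\le A+N$,

$$S\le\tfrac18N^2+23N^{3/2}.\tag{14}$$

### Bounds for Restricted Networks

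Suppose that the network has at most $\nu$ independent loops, that is, $m-N+1\le\nu$. Suppose also that $\max b_e/\min b_e\le\kappa$. Then $\max c_e/\min c_e\le\kappa':=\kappa\sec\gamma$. There are three further bounds on $S$.

*Few loops.* Row $e$ of $\Pi$ lists the line currents when a unit current is sent between the ends of $e$. Away from $e$, these currents form an acyclic flow of value $1-\tau_e$. This flow decomposes into paths of at most $N-1$ lines, so $z_e\le1+(N-1)(1-\tau_e)$. Since $\sum_e(1-\tau_e)\le\nu$, we get $S\le N(1+\nu)$.

*Few lines of comparable strength.* Because $\Pi$ is a projection, $\sum c_ez_e^2\le\sum c_e$. Thus $\sum z_e^2\le\kappa'(N+\nu)$. Together with $\sum\tau_e^2\le N$, this gives $S\le N\sqrt{\kappa'(1+\nu/N)}$.

*Any number of lines of comparable strength.* Let $N_\lambda$ count the nodes with $|h_i-\lambda|\le1$, so that $\int N_\lambda\,d\lambda\le2N$. The graph is simple, so at most $N_\lambda^2/4$ lines of $\mathcal C_\lambda$ have $z_e\le1$. By (11), for any $\zeta>0$, at most $\kappa'N_\lambda^2/(4\zeta)$ lines of $\mathcal C_\lambda$ have $z_e>1+\zeta$. Their total leverage is at most

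$$\min\Big\{N,\frac{\kappa'N_\lambda^2}{4\zeta}\Big\}\le\frac{N_\lambda}2\sqrt{\kappa'N/\zeta}.$$

Integrating over $\lambda$ bounds the contribution of all lines with $z_e>1+\zeta$ to $S$ by $N\sqrt{\kappa'N/\zeta}$. The other lines contribute at most $N(1+\zeta)$. We take $\zeta=(\kappa'N)^{1/3}$.

Combining these bounds with $S\le N^2$ gives

$$S\le N(1+2K\sec\gamma),\qquad K:=\min\Big\{\nu,\ N,\ \sqrt{\kappa(1+\nu/N)},\ (\kappa N)^{1/3}\Big\}.\tag{15}$$

### Conductances in the Dynamics

Now replace $F$ by the full active power flow at unit voltages,

$$F^{ac}_i(\theta)=\sum_{j\sim i}b_{ij}\big[\sin(\theta_i-\theta_j)+\alpha\big(1-\cos(\theta_i-\theta_j)\big)\big].$$

Set $P=F^{ac}(\theta^*)$, and denote the price (3) by $J^{ac}$. Note that $\mathbf 1^TF^{ac}=\mathbf P_{loss}$. We assume that $\alpha\bar s\le1/2$. We also allow $M=0$, in which case the impulse sets $\beta x(0)=\epsilon\xi$.

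With $s_{ij}=\tan(\theta_i^*-\theta_j^*)$, the expansion (5) becomes

$$F_i^{ac}-P_i=\sum_{j\sim i}c_{ij}\Big[(1+\alpha s_{ij})(x_i-x_j)+\tfrac12(\alpha-s_{ij})(x_i-x_j)^2\Big]+O(|y|^3).$$

Its linear part is minus the generator of an irreducible Markov chain with rates $c_{ij}(1+\alpha s_{ij})$. Let $\pi>0$ be the stationary vector of this chain, normalized by $\sum_i\pi_i=N$.

Suppose that the linearization is exponentially stable modulo rotation, which always holds when $M=0$. Multiply (8), with $F^{ac}$ in place of $F$, by $(\mathbf 1-\pi)^T$. This removes $x(\infty)$, while $\pi^T$ annihilates the linear part of the expansion. With $X_e=E\int_0^\infty\hat y_e^2\,dt$, we obtain

$$J^{ac}=\sum_{e=(i,j)}Y_e(\alpha+s_e\rho_e),\qquad Y_e=\frac{\pi_i+\pi_j}2\,c_eX_e,\qquad\rho_e=\frac{\pi_j-\pi_i}{\pi_i+\pi_j}.\tag{16}$$

When $M=0$, stationarity of $\pi$ shows that the linearized motion satisfies

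$$\frac d{dt}\,\beta\sum_i\pi_ix_i^2=-\sum_i\sum_{j\sim i}\pi_ic_{ij}(1+\alpha s_{ij})(x_i-x_j)^2.$$

Integrate from $x(0)=\xi/\beta$, take expectations, and use $1+\alpha s_{ij}\ge1/2$. This gives

$$\sum_eY_e\le N/\beta.\tag{17}$$

By the Markov chain tree theorem [11], $\pi_i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of their rates. Moving the root of a tree reverses fewer than $N$ lines. Hence $|\log(\pi_j/\pi_i)|\le2N\operatorname{artanh}(\alpha\bar s)$, and so $|\rho_e|\le\min\{1,2\alpha\bar sN\}$. For $M=0$ we conclude that

$$|J^{ac}|\le\frac N\beta\big(\alpha+\bar s\min\{1,2\alpha\bar sN\}\big).\tag{18}$$

## IV. Examples

One family of networks matches all of these bounds. It has integer parameters $w,n\ge1$ and $k,d\ge2$, and a real parameter $\kappa\ge1$.

Join two terminals, labelled 1 and 2, by a *trunk* and by $n$ *bypasses*. The trunk is a path of $k+d$ lines of susceptance $\kappa$. Each bypass is a path of $k$ lines of susceptance 1. All lines are oriented from terminal 1 toward terminal 2.

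Every bypass line has angle $\gamma$, as do the first $k$ trunk lines. For each of the next $d-1$ trunk lines, choose the angle $\gamma$ if the running sum of these further angles is nonpositive, and $-\eta$ otherwise. The running sum stays in $[-\gamma,\gamma]$, and the last angle is chosen to cancel it. Every path then has total angle $k\gamma$, so the angles define an operating point. We call it the *plus* point. Negating the last $d$ trunk angles gives the *minus* point.

Let $\Delta$ be the sum of the tangents of the last $d$ angles. These angles sum to zero, so $\Delta$ is also the sum of their $\phi$ values. For the plus and minus points respectively,

$$(d-2)\mu\le\pm\Delta\le d\mu.\tag{19}$$

Next, take $w$ copies of this network with the same phases. Join each trunk node to the next trunk node in every other copy, again with susceptance $\kappa$. These links also count as trunk lines. If there are fewer than $N$ nodes, attach leaves by lines of susceptance 1 and angle zero. This does not change $\Gamma$.

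To compute $\Pi s$, put

$$r_0=\sum_{e\text{ in one trunk}}\frac1{wc_e},\qquad r_1=\frac k{n\cos\gamma},\qquad\iota=\frac\Delta{r_0+r_1},\qquad q=\frac{r_0}{r_1}\le\frac{n(k+d)}{w\kappa k}.$$

Define $v_e=s_e-\iota/(wc_e)$ on trunk lines and $v_e=\bar s+\iota/(n\cos\gamma)$ on bypass lines. The sums of $v$ along a trunk and along a bypass agree, and $v$ is the same in all copies. Thus $v$ is in the range of $D$. Also $c(s-v)$ is a circulation. Hence $v=\Pi s$.

If deleting a line $e$ leaves effective resistance $r'$ between its ends, then $\tau_e=r'/(r'+1/c_e)$. All bypass lines have the same $r'$, and it is at least $(k-1)/c_e$. They therefore share a leverage $\tau_b\ge1/2$. Equation (9) gives

$$\Gamma=\frac{wn\,\tau_b\,\bar s\,\Delta}{1+q}+\sum_e\tau_es_e^2-\sum_{\text{trunk lines}}\tau_es_e\frac\iota{wc_e}.\tag{20}$$

On a trunk line, $wc_er_0\ge(k+d)\cos\gamma$, so $|\iota|/(wc_e)\le\mu\sec\gamma\le\bar s\sec\gamma$. Using (4) and (19), we find that the plus and minus points satisfy

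$$\pm\Gamma\ \ge\ \frac{\mu\bar s\,wn(d-2)}{2(1+q)}-2N\bar s^2\sec\gamma.\tag{21}$$

### The Range of the Price

For $N\ge10$, take $w=1$, $k=2$, $n=\lfloor N/2\rfloor$, $d=N-n-3$ and $\kappa=N^3$. Then $q\le1/N$, and the first term in (21) is $\mu\bar s\,(N^2/8-O(N))$. This matches (10) and (14).

In summary, for each fixed $\gamma\in(0,\pi/2)$, the extreme prices of model (1) over all $N$-node networks are

$$\boxed{\begin{aligned}\sup J&=\phantom{-}\frac\alpha{2\beta}\Big(\frac{\mu(\gamma)\tan\gamma}8\,N^2+O(N^{3/2})\Big),\\ \inf J&=-\frac\alpha{2\beta}\Big(\frac{\mu(\gamma)\tan\gamma}8\,N^2+O(N^{3/2})\Big).\end{aligned}}\tag{22}$$

The implied constants depend only on $\gamma$.

The plus and minus points have the same $|\delta_e|$ on every line. They therefore have the same linearized dynamics, the same variances (7), and the same static loss on each line. These data cannot determine even the sign of the price.

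The explicit bounds also locate the first negative price. By (10) and (14), $J<0$ requires $\mu\bar s\,(N^2/8+23N^{3/2})>N-1$. The error term in (21) is $O(\gamma^2N)$ for small $\gamma$, and $\mu\bar s\sim\gamma^4/12$. Hence, as $\gamma\to0$, the smallest network with a negative price has $(96+o(1))\gamma^{-4}$ nodes.

As a numerical illustration, let $\gamma=30^\circ$, for which $\mu\approx0.0138$. Take the network above with $N=2000$, and let $\kappa\to\infty$. Evaluating (20) gives about $3.2$ times the unloaded price at the plus point, and about $-0.7$ times the unloaded price at the minus point.

### Restricted Networks

Let $N\ge2$, $\nu\ge0$ and $\kappa\ge1$ be given, and suppose that the number $K$ in (15) is at least 40. Choose

$$n=\lfloor K/10\rfloor,\qquad w=\lceil n^2/\kappa\rceil,\qquad k=\lfloor N/(2wn)\rfloor,\qquad d=(n-1)k.$$

Then $wn\le n+n^3/\kappa\le N/10+N/1000$. Thus $k\ge2$ and $N/4\le wnk\le N/2$. Before leaves are attached, the network has at most $2wnk\le N$ nodes.

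If $w=1$, there are $n\le\nu$ loops. If $w\ge2$, then $w\le2n^2/\kappa\le(1+\nu/N)/50$, which forces $w\le\nu/N$. The number of lines before leaves are attached is then $w^2nk+wnk\le wN\le\nu$. The loop constraint holds in both cases.

Finally, $q\le n^2/(w\kappa)\le1$ and $d-2\ge nk/2$. The first term in (21) is therefore at least $\mu\bar s\,nN/32\ge\mu\bar s\,KN/640$. For bounded $K$ we can use an unloaded path, which has $\Gamma=0$.

Write $\asymp$ for equality up to positive factors depending only on $\gamma$. With (10) and (15), we have shown the following for model (1). Over all $N$-node networks with at most $\nu$ independent loops and susceptance ratio at most $\kappa$,

$$\boxed{\,\sup J\asymp\frac\alpha\beta\,N(1+K),\qquad\text{and}\qquad-\inf J\asymp\frac\alpha\beta\,NK\ \text{ if }K\ge K_0(\gamma).\,}\tag{23}$$

Here $K_0(\gamma)$ is a sufficiently large constant.

As $N\to\infty$, the worst price in such a class stays linear exactly when $\min\{\nu,\kappa(1+\nu/N)\}$ stays bounded. This includes sparse grids with comparable lines. For identical lines and unrestricted topology, the extremes have order $\pm N^{4/3}$.

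### Conductances in the Dynamics

The networks with $w=1$ and $k=2$ also match (18), as we show in the Appendix. There are $\alpha_0>0$ and $N_0$, depending only on $\gamma$, such that for $0<\alpha\le\alpha_0$, $N\ge N_0$ and $M=0$, the extremes over all $N$-node networks satisfy

$$\boxed{\,\sup J^{ac}\ \asymp\ -\inf J^{ac}\ \asymp\ \frac N\beta\min\{1,\alpha N\}.\,}\tag{24}$$

The two lower bounds also hold for every $M>0$, at operating points that are exponentially stable modulo rotation. We prove the upper bounds only for $M=0$.

In particular, once $N$ exceeds both $N_0$ and $1/\alpha$, the price per generator can be of order $1/\beta$, however small the ratio $r/x$ is.

## V. Conclusions

We have determined the range of the small-disturbance price of synchrony in loaded networks of identical generators. With conductances neglected in the dynamics, the linear scaling of [1] survives in networks with boundedly many loops and in sparse networks with comparable lines. An angle limit alone does not preserve it, however tight that limit is. Under such a limit the extreme prices are quadratic in size and have both signs.

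The extremal networks place many weak routes in parallel with one long, strong, heavily loaded corridor. They establish limits on general guarantees and are not meant to represent typical grids. For a given grid, (9) requires only the line leverages and one additional Laplacian solve. Voltage dynamics, disturbances of finite size, and upper bounds that include both inertia and conductances are not treated here.

## Appendix

### Proof of (13)

Reorient the lines so that $a_e\ge0$. The circulation $ca$ decomposes into simple directed cycles $Q$ with weights $\omega_Q>0$:

$$c_ea_e=\sum_{Q\ni e}\omega_Q,\qquad\text{so that}\qquad A=\sum_Q\omega_Q\sum_{e\in Q}R_e.$$

Mark each node independently with probability $p=N^{-1/2}$, and merge the set $W$ of marked nodes into one node. Let $R_e^W\le R_e$ be the resulting effective resistances. Foster's identity in the two networks gives $\sum_ec_e(R_e-R_e^W)\le|W|$. Since $a_e\le N$,

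$$\sum_e\tau_ea_e^2\le N^2|W|+\sum_Q\omega_Q\sum_{e\in Q}R_e^Wa_e.$$

Cut each cycle into arcs at its marked nodes. A cycle with no marked node counts as one arc. Every arc $H$ is a closed walk in the merged network. For $e\in H$, the triangle inequality therefore gives

$$R_e^W\le\frac12\sum_{e'\in H}R_{e'}^W\le\frac12\sum_{e'\in H}R_{e'}.$$

The terms of $Dh$ telescope along $H$, so $\sum_{e\in H}a_e\le|H|+\ell$. Consequently

$$\sum_{e\in H}R_e^Wa_e\le\frac12\sum_{e\in H}R_e\,(\ell+|H|).$$

Fix $Q$ and $e\in Q$. The arc containing $e$ extends in each direction only until it meets a marked node. Its expected length is thus at most $1+2(1-p)/p\le2/p$. Taking expectations gives

$$\sum_e\tau_ea_e^2\le pN^3+\Big(\frac\ell2+\frac1p\Big)A.$$

Since $A\le N^2$, this proves (13). ∎

### Proof of the Lower Bounds in (24)

Take $M=0$, $w=1$, $k=2$, $n=\lfloor N/2\rfloor$ and $d=N-n-3$. Let $\kappa\to\infty$ with $N$ and $\alpha$ fixed. Below, $C$ denotes positive constants depending only on $\gamma$.

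*The stationary vector.* At the middle node $i$ of a bypass, stationarity reads

$$2\pi_i=(1+\alpha\bar s)\pi_1+(1-\alpha\bar s)\pi_2.$$

Divide the stationarity equations at the trunk nodes by $\kappa$. Every limit point of $\pi$ is then seen to be stationary for the trunk alone. The trunk is a path, so on each trunk line $e=(i,j)$ the limit satisfies

$$\pi_i(1+\alpha s_e)=\pi_j(1-\alpha s_e).$$

These relations and $\sum\pi_i=N$ determine a unique positive limit, which we again call $\pi$. In particular, $\rho_e\to\alpha s_e$ on the trunk.

Choose $\alpha_0\le1$ with $\alpha_0\bar s\le1/2$ and $\alpha_0^2\bar s^3\le\mu/2$. Then $|\operatorname{artanh}(\alpha s_e)-\alpha s_e|\le\alpha\mu/2$.

Consider $r$ consecutive trunk lines leading from node $i$ to node $j$. Their angles sum to at most $3\gamma$ in absolute value. All but at most three of them have $\phi(\delta_e)=\pm\mu$, with the sign of the operating point. Hence

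$$\pm\log(\pi_j/\pi_i)=\pm2\sum_e\operatorname{artanh}(\alpha s_e)\ge\alpha(\mu r-C).$$

At the plus point, it follows that every entry of $\pi$ is at most $C\pi_2$. The entries average to 1, so $\pi_2\ge1/C$. At the minus point, the same holds for $\pi_1$. Applying the last display to the whole trunk gives, for $N\ge N_0$,

$$\pm(\pi_2-\pi_1)\ge C^{-1}\min\{1,\alpha N\}.\tag{25}$$

*The price.* By (17), $X_e=O(1/\kappa)$ on trunk lines and $X_e=O(1)$ on bypass lines. The two angle deviations of a bypass add up to the total deviation along the trunk. Hence $X_{1i}-X_{i2}\to0$ for each middle node $i$. Equation (16) becomes

$$J^{ac}=\frac{\sin\gamma}2\,(\pi_2-\pi_1)\sum_iX_{1i}+Z+o(1),\qquad0\le Z\le\alpha(1+\bar s^2)\frac N\beta.$$

Here the sum is over the middle nodes, and $Z=\alpha\sum_eY_e+\alpha\sum_{\text{trunk}}s_e^2Y_e$.

Let $\bar x$ be the mean of $x_i$ over the middle nodes. In the linearized motion, each $x_i-\bar x$ decays at the rate $2\cos\gamma/\beta$. Since $\sum_i(x_i-x_1)^2\ge\sum_i(x_i-\bar x)^2$,

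$$\sum_iX_{1i}\ge\frac{n-1}{4\beta\cos\gamma}.$$

By (25), the first term of $J^{ac}$ has the sign of the operating point and magnitude at least $N\min\{1,\alpha N\}/(C\beta)$. After decreasing $\alpha_0$ and increasing $N_0$, the term $Z$ is at most half of this. A large finite $\kappa$ now gives both bounds for $M=0$.

*Positive inertia.* Fix the network just obtained, and let $L^{ac}$ be its Jacobian on the quotient by $\mathbf 1$. The eigenvalues of $L^{ac}$ have positive real parts, so the linearized swing equations are exponentially stable on this quotient for small $M$. Uniformly for small $M$, the matrix $(-M\omega^2+\mathbf j\beta\omega+L^{ac})^{-1}$ has norm $O(1/(1+|\omega|))$. By Parseval's identity and dominated convergence, each $X_e$ is continuous at $M=0$, and hence so is $J^{ac}$.

Finally, a change of time scale shows that multiplying all susceptances by a constant has the same effect on stability and on the price as multiplying $M$ by that constant. The lower bounds therefore hold for every $M>0$. ∎
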